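# The Straightness of Rectified Flow is a Knot Energy: A Sharp Half-Derivative Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The discretization error of Rectified Flow (RF) can be bounded by the mean squared acceleration of its trajectories. Roy et al. (2024) formalized this through an average straightness parameter $\gamma_1$ and a piecewise version $\gamma_{2,T}$ for $T$ Euler steps. We ask which targets make these parameters finite, and give two exact answers for the flow from independent Gaussian noise. 1) For a density $f$ with a finite sixth moment, $\gamma_1$ is finite if and only if $\sqrt f\in H^{1/2}$, and $\gamma_{2,T}$ is bounded in $T$ if and only if $f$ has finite Fisher information. 2) For the uniform distribution on a compact, connected, Ahlfors regular set of dimension one, $\gamma_1$ is finite if and only if the set is a *simple closed curve of finite Möbius energy*. Thus $\gamma_1$ is a knot energy: it blows up when a curve is pushed through itself. In both settings we determine the exact order of $\gamma_{2,T}$ as a function of $T$.

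## 1 Introduction

Rectified Flow (Liu et al., 2023) generates samples by solving an ordinary differential equation (ODE), which is cheap when the trajectories are nearly straight. Roy et al. (2024) made this quantitative. For an accurate Lipschitz drift estimate, they bound the discretization part of the squared Wasserstein error after $T$ Euler steps by a multiple of $\gamma_{2,T}/T^2\le\gamma_1/T$. Both parameters are time averages of the squared acceleration of the exact flow.

These bounds are only useful when the parameters are finite. Bansal et al. (2026) bound $\gamma_{2,T}$ for isotropic Gaussian mixtures. Tsimpos & Marzouk (2025) and Liu et al. (2026) express the acceleration as the divergence of a conditional covariance. Pham et al. (2026) find sharp conditions for a different property, the exact straightness of the second rectification. To our knowledge, no necessary and sufficient condition for the finiteness of $\gamma_1$ has been given. We make the following contributions.

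- *Targets with a density.* We determine $\gamma_{2,T}$, up to constants, from the $L^2$ modulus of continuity of $\sqrt f$. Although the acceleration contains three derivatives of the log-density of the noised target, $\gamma_1$ requires exactly half a derivative of $\sqrt f$. The rate $T^{-2}$ in the bound above requires exactly one.

- *Targets on curves.* We show that finiteness of $\gamma_1$ forces a regular connected set to be an embedded closed curve. The curves that occur are exactly those of finite Möbius energy, the knot energy of O'Hara (1991) and Freedman et al. (1994).

Our argument for curves draws on geometric measure theory. Square functions integrated against $dr/r$ are known to characterize rectifiability (Tolsa & Toro, 2015; Dąbrowski, 2021). The parameter $\gamma_1$ carries the stronger weight $dr/r^2$, and it distinguishes between sets that are all rectifiable, such as a circle and a square. Deducing embeddedness from finite energy has a precedent in Strzelecki & von der Mosel (2012). Controlling tilt and height by a mean curvature goes back to Allard (1972).

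Section 2 collects the background. Sections 3 and 4 present the results for densities and for curves, and Section 5 discusses what remains open. Complete proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\mathcal H^1$ for length measure, and $H^s$ for the $L^2$ Sobolev spaces. Constants in $\lesssim$ and $\asymp$ may depend on the dimension $d$ and the target, but not on $T$ or on any scale parameter. For a function $F$ of a scale $\sigma$, put
$$\|F\|_\delta^2:=\int_0^\delta F(\sigma)^2\,\frac{d\sigma}{\sigma^2}.$$
A change of variables gives
$$\|F(\lambda\,\cdot)\|_\delta\le\sqrt\lambda\,\|F\|_\delta\qquad(0<\lambda\le1).\tag{1}$$

## 2 Background and preliminaries

### 2.1 Rectified flow and its straightness parameters

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\rho$ be independent. Set
$$X_t=tX_1+(1-t)X_0,\qquad v_t(x)=\mathbb E[X_1-X_0\mid X_t=x].$$
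The rectified flow solves $dZ_t=v_t(Z_t)\,dt$ and has the same marginals as $X_t$. Its acceleration field is $\dot v_t=\partial_tv_t+(\nabla v_t)v_t$.

**Definition 2.1** (Roy et al., 2024). *The average and piecewise straightness parameters are*
$$\gamma_1=\int_0^1\mathbb E|\dot v_t(X_t)|^2\,dt,\qquad \gamma_{2,T}=\max_{1\le i\le T}\,T\int_{(i-1)/T}^{i/T}\mathbb E|\dot v_t(X_t)|^2\,dt.$$

We write $X_t$ in place of $Z_t$, so that no assumption on the solvability of the ODE is needed. Note that $\gamma_1=\gamma_{2,1}$ and $\gamma_1\le\gamma_{2,T}\le T\gamma_1$.

### 2.2 Moduli of continuity and the Möbius energy

For a square-integrable function $g$ on $\mathbb R^d$ or on a circle, let
$$\omega_g(\sigma)=\sup_{|z|\le\sigma}\|g(\cdot+z)-g\|_{L^2}.$$
It is classical that $g\in H^{1/2}$ iff $\|\omega_g\|_1<\infty$, and that $g\in H^1$ iff $\omega_g(\sigma)\lesssim\sigma$. The triangle inequality gives $\omega_g(\lambda\sigma)\le(1+\lambda)\omega_g(\sigma)$, and hence
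$$\omega_g(\sigma')/\sigma'\le2\,\omega_g(\sigma)/\sigma\qquad(\sigma\le\sigma').\tag{2}$$
In particular, $\omega_g(\sigma)\gtrsim\sigma$ on $(0,1]$ unless $g$ is constant.

Let $\Gamma:\mathbb R/\ell\mathbb Z\to\mathbb R^d$ be a simple closed curve parametrized by arclength. Its *Möbius energy* is
$$\mathcal E(\Gamma)=\iint\Big(\frac1{|\Gamma(s)-\Gamma(s')|^2}-\frac1{\operatorname{dist}(s,s')^2}\Big)\,ds\,ds',$$
where $\operatorname{dist}(s,s')$ is the distance on $\mathbb R/\ell\mathbb Z$. We use the theorem of Blatt (2012) that, for such curves,
$$\mathcal E(\Gamma)<\infty\iff\Gamma'\in H^{1/2}.\tag{3}$$

### 2.3 The acceleration in terms of the posterior

Write $X=X_1$, $G=X_0$ and $\sigma=(1-t)/t$. Then $X_t=tY$ with $Y=X+\sigma G$. Let $u(y,\sigma)$ be the density of $Y$. Conditionally on $Y=y$, define
$$m=\mathbb E[X\mid y],\quad n=\mathbb E[G\mid y],\quad W=\frac{X-m}\sigma,\quad C=\mathbb E[WW^\top\mid y],\quad Q=\mathbb E[W^{\otimes3}\mid y].$$
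Put $N=I_d-C$, $(\operatorname{tr}Q)_i=\sum_jQ_{ijj}$, and $\partial=\sigma\nabla_y$. The following identities are known; see Dytso et al. (2023) and the works cited in the Introduction.

**Lemma 2.2.** *We have*
$$\partial\log u=-n,\quad\nabla m=C,\quad\partial n=N,\quad\partial C=Q,\quad\sigma\partial_\sigma\log u=|n|^2-\operatorname{tr}N.$$
*The field $a:=\sigma\big(\partial_\sigma n+(\nabla n)n\big)$ satisfies*
$$a=Cn-\operatorname{tr}Q=-u^{-1}\,\partial\cdot(uC).\tag{4}$$
*With $A(\sigma):=\mathbb E|a(Y,\sigma)|^2$, we have*
$$\mathbb E|\dot v_t(X_t)|^2=t^{-6}A(\sigma)/\sigma^2.\tag{5}$$

Both main theorems will follow by comparing $A$ with a modulus of continuity.

**Lemma 2.3.** *Suppose that $\mathbb E|X|^6<\infty$, that $g$ is nonconstant, and that $0<\delta_0\le1$.*

*(U) If $A(\sigma)\lesssim\omega_g(\sigma)^2$ for $\sigma\le\delta_0$, then $\gamma_{2,T}\lesssim T\|\omega_g\|_{1/T}^2$ for all $T$.*

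*(L) If $\|\omega_g\|_\delta\lesssim\|\sqrt A\|_\delta$ for $\delta\le\delta_0$, then $\gamma_{2,T}\gtrsim T\|\omega_g\|_{1/T}^2$ for all $T$.*

## 3 Main results for targets with a density

Our first theorem assumes no positivity, boundedness or continuity of the density.

**Theorem 3.1.** *Let $\rho$ have a density $f$ and a finite sixth moment, and put $g=\sqrt f$. Then, for all $T\ge1$,*
$$\gamma_{2,T}\asymp T\int_0^{1/T}\frac{\omega_g(\sigma)^2}{\sigma^2}\,d\sigma,\tag{6}$$
*where the two sides are finite or infinite together. In particular, $\gamma_1<\infty$ if and only if $\sqrt f\in H^{1/2}(\mathbb R^d)$.*

*Proof sketch.* The field $a$ vanishes when the posterior law of $G$ is standard Gaussian, and a Hellinger-type estimate bounds the deviation by $\omega_g$. Conversely, Hardy's inequality shows that the acceleration controls the gradient of $\sqrt u$ in $(y,\sigma)$. Taking the trace at $\sigma=0$ costs half a derivative. See Appendix A.2.

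Let $I(f)=4\|\nabla\sqrt f\|_{L^2}^2\in(0,\infty]$ be the Fisher information.

**Corollary 3.2.** *In the setting of Theorem 3.1, $\sup_T\gamma_{2,T}<\infty$ if and only if $I(f)<\infty$. Moreover $\sup_T\gamma_{2,T}\ge I(f)$, and the constant $1$ is optimal.*

**Example 1.** Let $\rho$ be uniform on a bounded set $E$ of positive volume. The volume of $E\,\triangle\,(E-z)$ is subadditive in $z$, so $\omega_g(\sigma)^2\gtrsim\sigma$ and $\gamma_1=\infty$. This applies to the checkerboard targets in the experiments of Roy et al. (2024).

**Example 2.** For the Gamma density $f(x)\propto x^{\alpha-1}e^{-x}$ on $(0,\infty)$, the quantity $\omega_g(\sigma)^2$ has order $\sigma^\alpha$ if $\alpha<2$, order $\sigma^2\log(1/\sigma)$ if $\alpha=2$, and order $\sigma^2$ if $\alpha>2$. Hence, for $T\ge2$:

| | $\alpha\le1$ | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|---|
| order of $\gamma_{2,T}/T^2$ | $\infty$ | $T^{-\alpha}$ | $T^{-2}\log T$ | $T^{-2}$ |

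## 4 Average straightness is a knot energy

We now turn to one-dimensional targets in $\mathbb R^d$, $d\ge2$.

**Assumption 4.1.** *The set $K\subset\mathbb R^d$ is compact, connected and not a point. For some $M$, we have $\mathcal H^1(K\cap B(x,r))\le Mr$ for all $x$ and $r$. The target $\rho$ is the normalized length measure on $K$.*

This class contains segments, polygons, finite trees of segments and piecewise $C^1$ immersed curves, with or without self-intersections. It also contains every knot of finite Möbius energy.

**Theorem 4.2.** *Under Assumption 4.1, $\gamma_1<\infty$ if and only if $K$ is a simple closed curve of finite Möbius energy. In that case, (6) holds with $g=\Gamma'$, the unit tangent of the curve.*

*Proof sketch.* For length measure, the energy $\iint|a|^2u\,dy\,d\sigma/\sigma^2$ is invariant under dilations. If it is finite, every blow-up of $K$ therefore has a flow with zero acceleration. A rigidity lemma shows that such a blow-up is a full line, so $K$ has no endpoints, corners or crossings. Next, by (4), the normal part of $a$ is the rate at which the top eigenvector of $C$ turns along the curve, up to a higher-order error. Comparing two scales absorbs this error and bounds $\omega_{\Gamma'}$. For the converse, we compare the posterior on the curve with the posterior on its tangent line. See Appendix A.3.

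For example, a circle and a smooth trefoil have finite $\gamma_1$. A segment, the boundary of a square and a smooth figure eight with a crossing all have $\gamma_1=\infty$.

The piecewise parameter detects a second classical energy, the elastic energy $\int|\Gamma''|^2\,ds$.

**Corollary 4.3.** *Under Assumption 4.1, $\sup_T\gamma_{2,T}<\infty$ if and only if $K$ is a simple closed curve with $\Gamma''\in L^2$.*

Finally, $\gamma_1$ has the self-repulsion property that defines a knot energy.

**Corollary 4.4.** *Let embedded closed $C^1$ curves converge in $C^1$ to an immersed closed curve with a finite, nonzero number of self-intersections. Then the parameters $\gamma_1$ of their normalized length measures tend to infinity.*

## 5 Discussion and future works

In both settings, $\gamma_1$ measures half a derivative and $\sup_T\gamma_{2,T}$ measures a full derivative. The function being differentiated is $\sqrt f$ for a density and the unit tangent for a curve. These results identify exactly when straightness-based error bounds can be informative for such targets. An infinite $\gamma_1$ makes those bounds empty, but it does not imply that the Euler sampler fails.

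Several questions remain open. We have not treated supports of dimension $2\le k<d$, or nonuniform densities on curves. We do not know whether the upper length bound in Assumption 4.1 follows from $\gamma_1<\infty$. Finally, Freedman et al. (1994) showed that only finitely many knot types occur below a given Möbius energy. It would be interesting to know whether the same holds for $\gamma_1$ among curves of fixed length.

# Appendix

## A.1 Proofs of Section 2

### A.1.1 Proof of Lemma 2.2

The posterior of $X$ is proportional to $e^{-|x-y|^2/2\sigma^2}\rho(dx)$. Hence
$$\partial_j\,\mathbb E[F(X)\mid y]=\operatorname{Cov}(F(X),W_j\mid y).$$
Together with $n=(y-m)/\sigma=-\partial\log u$, this gives the first four identities. The fifth is the heat equation $\partial_\sigma u=\sigma\Delta u=-\nabla\cdot(un)$.

Differentiating $n=-\sigma\nabla\log u$ in $\sigma$ gives
$$\sigma\partial_\sigma n=n-\partial(|n|^2-\operatorname{tr}N)=n-2Nn-\operatorname{tr}Q.$$
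Adding $Nn$ proves (4).

Finally, $v_t(ty)=y-n(y,\sigma)/t$. So $Z_t=t\,y(\sigma)$ solves the RF equation exactly when $y'=n(y,\sigma)$. In that case $\ddot Z_t=y''/t^3=a/(\sigma t^3)$, which proves (5). ∎

Each ratio $\partial^\alpha u/u$ is the conditional expectation of a polynomial in $G$. By Jensen's inequality, every polynomial in these ratios has all moments bounded uniformly in $\sigma$. This class of functions contains $n,C,Q,a$ and is closed under $\partial$ and $\sigma\partial_\sigma$. This justifies the integrations by parts and differentiations of expectations below.

### A.1.2 Proof of Lemma 2.3

We have $|C|\le\sigma^{-2}\mathbb E[|X|^2\mid y]$ and $|Q|\lesssim\sigma^{-3}\mathbb E[|X|^3\mid y]$. By (4) and Hölder's inequality, $A(\sigma)\lesssim\sigma^{-4}+\sigma^{-6}$. So (5) is bounded on $(0,t_0]$ for every $t_0<1$.

Under (U), it follows that
$$\mathbb E|\dot v_t(X_t)|^2\lesssim\omega_g(1-t)^2/(1-t)^2\qquad(0<t<1).$$
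By (2), the integral of the right side over any partition interval is at most four times its integral over the last one. This proves the upper bound.

For the lower bound, $|dt|=t^2\,d\sigma$, and the last partition interval covers all $\sigma<1/T$. Therefore
$$\gamma_{2,T}\ge T\|\sqrt A\|_{1/T}^2.\tag{7}$$
This proves the claim when $1/T\le\delta_0$. For the finitely many other $T$, use $\|\omega_g\|_1\lesssim\|\omega_g\|_{\delta_0}$, which follows from (2). ∎

## A.2 Proofs of Section 3

### A.2.1 Proof of Theorem 3.1

**Condition (U).** Let $\mathbb E_w$ denote expectation over $w\sim\mathcal N(0,I_d)$. For a monomial $P$ of degree at most three, put
$$\bar P=P-\mathbb E_wP,\qquad \mu_P(y)=\mathbb E[\bar P(G)\mid y].$$
The fields $a$ and $n$ are polynomials of degree at most three in the $\mu_P$. They have no constant term, because Gaussian moments give $n=0$ and $Q=0$. Hence
$$|a|^2+|n|^2\lesssim\sum_P\big(|\mu_P|^2+|\mu_P|^6\big).$$

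Fix $y$, and write $g(y-\sigma w)=\bar g+\psi(w)$ with $\mathbb E_w\psi=0$. Then
$$u=\bar g^2+\mathbb E_w\psi^2,\qquad u\mu_P=\mathbb E_w[\psi^2\bar P]+2\bar g\,\mathbb E_w[\psi\bar P].$$
For $p\in\{2,6\}$, Hölder's inequality gives
$$|\mathbb E_w[\psi^2\bar P]|^p\le u^{p-1}\,\mathbb E_w[\psi^2|\bar P|^p],$$
$$|\bar g\,\mathbb E_w[\psi\bar P]|^p\lesssim u^{p/2}(\mathbb E_w\psi^2)^{p/2}\le u^{p-1}\,\mathbb E_w\psi^2.$$
Thus $u\,(|a|^2+|n|^2)\lesssim\mathbb E_w[\psi^2(1+|w|)^{18}]$. By Jensen's inequality,
$$\int\psi(w)^2\,dy\le\mathbb E_{w'}\,\omega_g(\sigma|w-w'|)^2\lesssim(1+|w|)^2\omega_g(\sigma)^2.$$
Writing $J(\sigma)=\mathbb E|n(Y,\sigma)|^2$, we conclude that
$$A(\sigma)+J(\sigma)\lesssim\omega_g(\sigma)^2.\tag{8}$$

**Condition (L).** Let $(\mathcal RF)(\sigma)=\int_0^1F(\lambda\sigma)\,d\lambda/\lambda$. By (1), we have Hardy's inequality $\|\mathcal RF\|_\delta\le2\|F\|_\delta$.

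The continuity equation $\partial_\sigma u+\nabla\cdot(un)=0$ gives $\sigma J'=2\mathbb E\langle a,n\rangle\le2\sqrt{AJ}$. By (8), $J(0+)=0$. Therefore
$$\sqrt J\le\mathcal R\sqrt A.\tag{9}$$

Integration by parts, using $\partial\log u=-n$ and (4), gives
$$J=\mathbb E\operatorname{tr}N,\qquad\mathbb E\langle a,n\rangle=\mathbb E\operatorname{tr}(CN),\qquad\mathbb E|n|^4=\mathbb E\big[|n|^2\operatorname{tr}N+2\langle n,Nn\rangle\big].$$
The first two identities yield $\mathbb E|N|^2=J-\mathbb E\langle a,n\rangle\lesssim J+A$. The third, with the Cauchy–Schwarz inequality, yields $\mathbb E|n|^4\lesssim\mathbb E|N|^2$. By Lemma 2.2,
$$\|\sigma\nabla\sqrt u\|_{L^2}=\tfrac12\sqrt J,\qquad\|\sigma\partial_\sigma\sqrt u\|_{L^2}\lesssim\sqrt J+\sqrt A.$$
As $\sigma\to0$, we have $u\to f$ in $L^1$, and so $\sqrt u\to g$ in $L^2$. Consequently
$$\omega_g(\sigma)\le2\|g-\sqrt u\|_{L^2}+\|\sigma\nabla\sqrt u\|_{L^2}\lesssim\mathcal R(\sqrt J+\sqrt A)(\sigma)+\sqrt{J(\sigma)}.$$
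Now (9) and Hardy's inequality give (L). Lemma 2.3 completes the proof. ∎

### A.2.2 Proof of Corollary 3.2

By (2), the right side of (6) is bounded in $T$ iff $\omega_g(\sigma)\lesssim\sigma$, that is, iff $g\in H^1$.

By Lebesgue differentiation, $S:=\sup_T\gamma_{2,T}$ is the essential supremum of (5). So $A\le S\sigma^2$ almost everywhere, and (9) gives $4\|\nabla\sqrt u\|_{L^2}^2=J/\sigma^2\le S$. Letting $\sigma\to0$ gives $I(f)\le S$ by weak lower semicontinuity.

For $\rho=\mathcal N(0,\lambda^2I_d)$, formula (5) equals $d\lambda^4/(\lambda^2t^2+(1-t)^2)^3$. Hence $S/I(f)=(1+\lambda^2)^3$, which tends to $1$ as $\lambda\to0$. ∎

## A.3 Proofs of Section 4

### A.3.1 A rigidity lemma

For a measure $\nu$ of linear growth, define $u=\nu*\mathcal N(0,\sigma^2I_d)$ and the posterior as before. The pointwise identities of Lemma 2.2 remain valid.

**Lemma A.1.** *Let $\nu\ne0$ satisfy $\nu(B(x,r))\asymp r$ for all $x\in\operatorname{supp}\nu$ and all $r>0$. If $a\equiv0$ on $\mathbb R^d\times(0,\infty)$, then $\operatorname{supp}\nu$ is a line.*

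*Proof.* Solutions of $y'=n(y,\sigma)$ have $y''=0$, so they are affine and exist for all $\sigma>0$. The flow from $\sigma_0$ to $\sigma$ is therefore $y\mapsto y+(\sigma-\sigma_0)n(y,\sigma_0)$. Its Jacobian is
$$I_d+(\sigma/\sigma_0-1)N(y,\sigma_0).$$
The Jacobian of a smooth flow is invertible. Since this holds for every $\sigma>\sigma_0$, the symmetric matrix $N$ has no negative eigenvalue. As $N=-\sigma^2\nabla^2\log u$, each $u(\cdot,\sigma)$ is log-concave.

On the support of $\nu$ we have $u\gtrsim\sigma^{1-d}$. By log-concavity, the same bound holds on its convex hull. Off the support, $u\to0$ as $\sigma\to0$. So the support is convex.

The support contains no triangle, since otherwise a bounded region would contain $\gtrsim r^{-2}$ disjoint balls of mass $\gtrsim r$. It is unbounded, since $\nu$ has infinite mass. Thus it is a line or a half-line.

Suppose it is the half-line $[0,\infty)e_1$. Then $C=c(y,\sigma)\,e_1e_1^\top$ with $0<c\le1$. By (4), the positive function $uc$ is independent of $y_1$. This is impossible, because $u\to0$ as $y_1\to-\infty$. ∎

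### A.3.2 Finite straightness forces an embedded closed curve

Define the *thickness* $h\ge0$ of the posterior by
$$h(y,\sigma)^2=\operatorname{tr}C-\lambda_{\max}(C)=\sigma^{-2}\min_{\text{lines }L}\mathbb E[\operatorname{dist}(X,L)^2\mid y].$$

**Lemma A.2.** *Under Assumption 4.1, suppose $\gamma_1<\infty$. Then $K$ is a simple closed curve whose arclength parametrization is bi-Lipschitz, and*
$$\sup_{x\in K,\ |w|\le1}h(x+\sigma w,\sigma)\to0\quad\text{as }\sigma\to0.\tag{10}$$

*Proof.* Put $\ell=\mathcal H^1(K)$. Connectedness gives $\mathcal H^1(K\cap B(x,r))\ge r$ for $x\in K$ and $r<\frac12\operatorname{diam}K$.

Take any $x_j\in K$ and $r_j\to0$, and let $\nu_j$ be length measure on $K_j=(K-x_j)/r_j$. Along a subsequence, $\nu_j$ converges vaguely to a measure $\nu$ with the growth bounds of Lemma A.1. The lower length bound implies that $K_j\to\operatorname{supp}\nu$ locally in Hausdorff distance. The upper bound implies that the Gaussian convolutions $u_j$ converge locally uniformly, with all derivatives. By scaling and (7), for every $R$,
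$$\int_0^R\!\!\int|a_j|^2u_j\,dy\,\frac{d\sigma}{\sigma^2}=\ell\,\|\sqrt A\|_{Rr_j}^2\to0.$$
So $\nu$ has $a\equiv0$, and its support is a line through the origin.

Since the sequences were arbitrary, this proves (10). It also proves the following flatness property. For every $\eta>0$, all sufficiently small $r$ and all $x\in K$, there is a line $L\ni x$ with
$$\sup_{z\in K\cap B(x,r)}\operatorname{dist}(z,L)\le\eta r,\qquad\sup_{z\in L\cap B(x,r)}\operatorname{dist}(z,K)\le\eta r.\tag{11}$$
Reifenberg's topological disk theorem (David & Toro, 2012, Theorem 1.1) states that a closed set satisfying (11) at all points and small scales, with $\eta$ below a dimensional constant, is locally homeomorphic to an open interval. As $K$ is compact and connected, it is a simple closed curve.

Let $x,x'\in K$ be at a small distance $r$. By (11) at scale $2r$ with $\eta=1/100$, some point of $K$ lies within $0.6r$ of both. Repeating this subdivision produces a continuous path in $K\cap B(x,2r)$ from $x$ to $x'$. The path covers one of the two arcs joining these points, so that arc has length at most $2Mr$. For $r$ bounded below, both arcs have length at most $\ell\lesssim r$. Hence the parametrization is bi-Lipschitz. ∎

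### A.3.3 The posterior on a bi-Lipschitz curve

Let $\Gamma$ be a bi-Lipschitz arclength parametrization, let $\sigma\le\ell/12$, and let $y=\Gamma(s)+\sigma w$. Write $X=\Gamma(s+\sigma p)$ with $|p|\le\ell/2\sigma$. The posterior density of $p$ is proportional to
$$\pi_1(p)=e^{-|V(p)-w|^2/2}\,\mathbf 1\{|p|\le\ell/2\sigma\},\qquad V(p)=\frac{\Gamma(s+\sigma p)-\Gamma(s)}\sigma.$$
On this range, $|p|\lesssim|V(p)|\le|p|$. The normalizing constant is at least $e^{-(1+|w|)^2/2}$. So the normalized density is at most $e^{-|V(p)|^2/4}$ wherever $|V(p)|\ge4(1+|w|)$. It follows that
$$\mathbb E[|p|^k\mid y]\lesssim_k(1+|w|)^k.\tag{12}$$
When $|w|\le1$, we also have, for some $c>0$,
$$\mathbf 1\{|p|\le3\}\lesssim\text{posterior density of }p\lesssim e^{-cp^2}.\tag{13}$$

### A.3.4 The acceleration controls the tangent

**Lemma A.3.** *In the setting of Lemma A.2, condition (L) holds with $g=\Gamma'$.*

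*Proof.* We evaluate all posterior quantities at $y=\Gamma(s)+\sigma w$ with $|w|\le1$, and indicate the scale by a subscript when needed. Primes denote derivatives in $s$. The norm $\|\cdot\|$ is the $L^2$ norm in $(s,w)$, so that
$$\|a_\sigma\|\lesssim\sqrt{A(\sigma)}.$$
All scales are small, and all $o(1)$ terms are uniform in $(s,w)$.

**Step 1: an approximate tangent.** By (13), $\operatorname{tr}C\asymp1$, while $n$ and the posterior moments of $W$ are bounded. By (10), the top eigenvalue of $C$ is separated from the others by a gap $\gtrsim1$. Let $e$ be a unit top eigenvector and let $L(s)=m(s)+\mathbb Re(s)$. This line attains the minimum defining $h$, so (13) gives
$$\int_{-3}^3\operatorname{dist}(\Gamma(s+\sigma p),L(s))^2\,dp\lesssim\sigma^2h(s)^2.\tag{14}$$

The distance in (14) is $\sigma$-Lipschitz in $p$, hence is $o(\sigma)$ on $[-3,3]$. The chords $V(p)$, $p\in[\frac12,1]$, therefore make an angle $o(1)$ with $L(s)$. By continuity in $p$, we can orient $e$ so that $V(p)/|V(p)|=e+o(1)$ for all these $p$. With this choice, $e$ is Lipschitz in $s$, we have $e_\sigma-e_{\sigma/2}=o(1)$, and $e_\sigma\to\Gamma'$ almost everywhere.

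In the variable $p$, the posterior at scale $\sigma/2$ has density $\asymp e^{-|2V-w|^2/2}\lesssim e^{-|V-w|^2/2}$. Hence $C_{\sigma/2}\lesssim C_\sigma$ as quadratic forms. For a unit vector $z\perp e_\sigma$,
$$\langle z,e_{\sigma/2}\rangle^2\lesssim z^\top C_{\sigma/2}\,z\lesssim z^\top C_\sigma z\le h_\sigma^2.$$
So $|e_\sigma-e_{\sigma/2}|\lesssim h_\sigma$, and summing over scales gives
$$\|\Gamma'-e_\sigma\|\lesssim\sum_{j\ge0}\|h_{2^{-j}\sigma}\|.\tag{15}$$

**Step 2: the turning rate.** Let $W^\perp$ be the part of $W$ orthogonal to $e$. Any entry of $Q$ with two unit arguments orthogonal to $e$ is bounded by
$$\mathbb E\big[|W^\perp|^{3/2}|W|^{3/2}\mid y\big]\le h^{3/2}\,\mathbb E[|W|^6\mid y]^{1/4}\lesssim h^{3/2}.$$
For a unit vector $z\perp e$ we have $|Cz|\le h^2$, so (4) yields
$$\langle a,z\rangle=-Q(z,e,e)+O(h^{3/2}).$$
On the other hand, splitting $\Gamma'$ along and across $e$,
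$$\sigma\langle C'e,z\rangle=Q(z,e,\Gamma')=\langle\Gamma',e\rangle\,Q(z,e,e)+O(h^{3/2}).$$
Differentiating the eigenvector equation and using the spectral gap, we obtain
$$\sigma|e'|\lesssim b:=|a|+h^{3/2}.\tag{16}$$

**Step 3: comparing two scales.** Let $\sigma=\varepsilon r$ with $0<\varepsilon<1$. We test the thickness at scale $r$ with the lines $L(s)$ from scale $\sigma$. The implicit constants in this step do not depend on $\varepsilon$.

Fix $p\in\mathbb R$ and $|q|\le1$. Put $s_1=s+rp$, $s_2=s_1-\sigma q$ and $D=r(1+|p|)$, and extend all functions periodically in $s$. By (16),
$$|e(\xi)-e(s)|\lesssim\frac1\sigma\int_{s-D}^{s+D}b\qquad(|\xi-s|\le D).$$
Since $m'=C\Gamma'$, the part of $m'(\xi)$ orthogonal to $e(s)$ is $O(|e(\xi)-e(s)|+h(\xi)^2)$. Integrating from $s$ to $s_2$ gives
$$\operatorname{dist}(m(s_2),L(s))\lesssim\frac D\sigma\int_{s-D}^{s+D}b.$$
Also $|\Gamma(s_1)-m(s_2)|\lesssim\sigma$. So the parts of this vector orthogonal to $e(s)$ and to $e(s_2)$ differ by $O(\sigma|e(s_2)-e(s)|)$. Together,
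$$\operatorname{dist}(\Gamma(s_1),L(s))\lesssim\frac D\sigma\int_{s-D}^{s+D}b+\operatorname{dist}(\Gamma(s_2+\sigma q),L(s_2)).$$
Taking $L^2$ norms in $(s,w,q)$ and using (14), we get
$$\big\|\operatorname{dist}(\Gamma(s+rp),L(s))\big\|\lesssim\frac{D^2}\sigma\|b_\sigma\|+\sigma\|h_\sigma\|.$$
By (13) at scale $r$, we have $r^2h_r^2\lesssim\int\operatorname{dist}(\Gamma(s+rp),L(s))^2e^{-cp^2}dp$. Therefore
$$\|h_r\|\lesssim\varepsilon^{-1}\|a_{\varepsilon r}\|+\big(\varepsilon+\varepsilon^{-1}\sup h_{\varepsilon r}^{1/2}\big)\|h_{\varepsilon r}\|.\tag{17}$$

**Step 4: absorption.** Fix $\varepsilon$ small, and then use (10) to choose $\delta_0$, so that the last term of (17) contributes at most $\frac12\|h_{\varepsilon r}\|$ for $r\le\delta_0$. Since $h$ is bounded, iteration gives
$$\|h_r\|\lesssim\sum_{j\ge1}2^{-j}\sqrt{A(\varepsilon^jr)}.$$
By (15) and (16),
$$\omega_{\Gamma'}(\sigma)\lesssim\|\Gamma'-e_\sigma\|+\sigma\|e_\sigma'\|\lesssim\sqrt{A(\sigma)}+\sum_{j\ge0}\|h_{2^{-j}\sigma}\|.$$
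Apply $\|\cdot\|_\delta$ to the last two displays and use (1). The resulting geometric series converge, which proves (L). ∎

### A.3.5 The tangent controls the acceleration

**Lemma A.4.** *If $\Gamma$ is a simple closed curve, parametrized by arclength, with $\Gamma'\in H^{1/2}$, then condition (U) holds with $g=\Gamma'$.*

*Proof.* Write $\omega=\omega_{\Gamma'}$. We first recall why $\Gamma$ is bi-Lipschitz (Blatt, 2012). For an interval $I$ of length $r$,
$$1-\Big|\frac1r\int_I\Gamma'\Big|^2=\frac1{2r^2}\iint_{I\times I}|\Gamma'(s)-\Gamma'(s')|^2\,ds\,ds'\le\frac{\omega(r)^2}r.$$
The right side tends to zero because $\|\omega\|_1<\infty$. So short arcs have chords of comparable length. Injectivity and compactness handle the other arcs. Thus Section A.3.3 applies.

Fix $s$ with $|\Gamma'(s)|=1$, and any $w\in\mathbb R^d$. Put
$$\eta(s)^2=\sigma^2+\int_{\mathbb R}\frac{|\Gamma'(s+\sigma q)-\Gamma'(s)|^2}{(1+|q|)^5}\,dq.$$
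Then $\int\eta^2\,ds\lesssim\sigma^2+\omega(\sigma)^2\lesssim\omega(\sigma)^2$. The Cauchy–Schwarz inequality gives
$$|V(p)-p\Gamma'(s)|\le\eta\,(1+|p|)^3.$$

The posterior for length measure on the tangent line has weight $\pi_0(p)=e^{-|p\Gamma'(s)-w|^2/2}$ on $\mathbb R$, and it also satisfies (12). Let $\Lambda=1+|p|+|w|$. We claim that
$$|\pi_1-\pi_0|\lesssim\eta\,\Lambda^4(\pi_0+\pi_1).\tag{18}$$
For $|p|\le\ell/2\sigma$, this follows from $|e^{-x}-e^{-x'}|\le|x-x'|(e^{-x}+e^{-x'})$. For larger $|p|$, it follows from $1\lesssim\sigma|p|$.

Let $P$ be a monomial of degree at most three, and put $F(p)=P(w-p\Gamma'(s))$. On the curve, $G=w-V(p)$, and $|P(w-V(p))-F(p)|\lesssim\eta\Lambda^5$. Let $\mathbb E_i$ denote expectation under the normalized weight $\pi_i$. For either ordering $\{i,j\}=\{0,1\}$,
$$\mathbb E_iF-\mathbb E_jF=\frac{\int(F-\mathbb E_jF)(\pi_i-\pi_j)\,dp}{\int\pi_i\,dp}.$$
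Choose the ordering with the larger denominator. Then (12) and (18) show that the posterior moments of $G$ up to order three, for the curve and for the line, differ by $O(\eta(1+|w|)^7)$.

These moments are $O((1+|w|)^3)$, and $a$ is a cubic polynomial in them. For the line, $Q=0$ and $Cn=0$, so $a=0$. Consequently
$$|a(\Gamma(s)+\sigma w,\sigma)|\lesssim\eta(s)(1+|w|)^{13}.$$
Squaring and averaging over uniform $s$ and Gaussian $w$ gives $A(\sigma)\lesssim\omega(\sigma)^2$. ∎

### A.3.6 Proofs of Theorem 4.2 and its corollaries

*Theorem 4.2.* Suppose $\gamma_1<\infty$. By Lemma A.2, $K$ is a simple closed curve. Lemma A.3 and (7) give $\Gamma'\in H^{1/2}$, so its Möbius energy is finite by (3). Conversely, if $K$ is a simple closed curve of finite Möbius energy, then (3), Lemma A.4 and Lemma 2.3 give $\gamma_1<\infty$. When these equivalent conditions hold, both (U) and (L) are satisfied, and (6) follows. ∎

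*Corollary 4.3.* Either condition implies the equivalent conditions of Theorem 4.2. By (2), the right side of (6) is then bounded in $T$ exactly when $\Gamma'\in H^1$. ∎

*Corollary 4.4.* The normalized length measures converge weakly to that of the image $K$ of the limit curve. This set is a connected finite union of $C^1$ arcs, so it satisfies Assumption 4.1.

The set $K$ is not a simple closed curve. Otherwise the limit parametrization would be a locally injective map between circles, hence a covering, and a covering has either no multiple points or infinitely many. By Theorem 4.2, the limit target has $\gamma_1=\infty$.

Under weak convergence of targets, $u$ and all its derivatives converge pointwise, and so does $|a|^2u$. By (5) and Fatou's lemma, $\gamma_1$ is lower semicontinuous. The claim follows. ∎
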